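# Wasserstein Outlier Exposure Is Near-Optimal for Rare Outliers under Talagrand and Cheeger Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Outlier exposure trains a detector on auxiliary outliers, but later out-of-distribution (OOD) data may be of a kind that the auxiliary sample never shows. One remedy is to train against a Wasserstein ball around that sample. Its guarantees assume that the real OOD distribution is close to the ball, and do not say whether the ball is the right choice. We derive the ball instead.**

**Suppose that the $m$ auxiliary outliers come from a population satisfying Talagrand's inequality with constant at most $K$, and that the real OOD distribution has KL divergence at most $t$ from it. Let the true constant be $K_0<K$. We prove that the OOD distributions arising from such populations within total variation $\Theta(1/m)$ of the true one lie between two 2-Wasserstein balls. As $m\to\infty$ with $t\gg\log m$, their radii are asymptotic to $\sqrt{2(K-K_0)t}$ and $\sqrt{2Kt}$. Hence, for bounded losses and up to sampling error, every valid risk certificate is at least the Wasserstein worst-case risk at the smaller radius. At the larger radius this risk is itself valid, uniformly over a class of pseudo-dimension $V$, from $O(Vt)$ outliers at fixed accuracy. The smaller radius is asymptotically tight, and the characterization fails under a log-Sobolev inequality.**

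**Under Cheeger's inequality with constant $h$, we also determine how much coverage can help. Suppose that a class of VC dimension $V$ separates in-distribution data from the population with margin $\rho$. In the worst case, the smallest subpopulation that can be reliably rejected has mass $(V/m)e^{-h\rho}$. This holds up to a factor $O(h\rho+\log m)$, once $m$ exceeds $V$ times that factor.**

***Index Terms*—Out-of-distribution detection, distributionally robust optimization, concentration of measure.**

## I. Introduction

A classifier deployed in the open world receives inputs from classes it was never taught. OOD detection asks it to separate them from in-distribution (ID) inputs. *Outlier exposure* (OE) [2] does so by training on auxiliary outliers. Its weakness is that the outliers met later may resemble none of those used in training.

Wang et al. [1] address this with W-DOE, which trains against the worst distribution in a Wasserstein ball around the auxiliary data; see also [3]. Their bound grows linearly with the distance from the real OOD distribution to the ball. It explains why a ball helps once the real distribution is assumed to be near it. Two questions remain: (a) why should the coverage be a Wasserstein ball, and of what radius, and (b) how much can enlarged coverage achieve, compared with any other method?

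We start from a different description of unseen data. The auxiliary sample is drawn from a broad population, such as all natural images. The real OOD distribution is a part of that population, but it may be so small a part that no sample falls in it. Nothing can be said about it without a further assumption, so we assume that the population obeys a concentration inequality. Examples include Gaussians and outputs of Lipschitz generators with Gaussian inputs.

For the first question, Talagrand's inequality [4] places every part of moderate rarity in a Wasserstein ball. We prove the converse. *Every* distribution in a ball of comparable radius is an equally rare part of another concentrated population, and the sample cannot distinguish that population from the true one. A method that protects against rare outliers must therefore protect against the whole ball.

For the second question, the gain is exponential in the radius. Under Cheeger's inequality with constant $h$, an outlier rejected with margin $\rho$ is worth about $e^{h\rho}$ ordinary outliers, and no method gains more in the worst case. Our contributions are as follows.

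- *Coverage:* In Sections III and IV, we characterize the plausible OOD distributions under Talagrand's inequality. The main step shows that this inequality survives attaching a Gaussian tail along an arbitrary transport plan.
- *Certificates:* In Sections V-A and V-B, we bound every valid certificate from below by a Wasserstein one. The comparison holds for each population strictly inside the assumed class, not only for a worst-case population.
- *Learning:* In Section V-C, we bound the miss rate of every detector with small empirical worst-case risk, using only the VC dimension. We also prove a nearly matching lower bound for all learners.

*Difference from earlier work:* The closest results, and the ideas that we reuse, are the following.

- *Optimal ambiguity sets:* Van Parys et al. [5] proved that a KL ball gives the least conservative certificate for risk under the sampling distribution. We borrow their notion of optimality. Duchi and Namkoong [6] treat subpopulations by reweighting the sample, which cannot reach those that contain no sample. Guarantees for Wasserstein balls appear in [7]–[10], and Gao [8] already uses transport inequalities. These works show that a ball is sufficient. We know of no earlier derivation of its necessity from concentration.
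- *Hidden mass:* Defeating a confidence bound by adding unobservable mass is a classical device [11]. Here the difficulty is to preserve the functional inequality. Talagrand's inequality is known to survive bounded changes of density [12], but our changes may be singular.
- *Expansion:* At the population level, isoperimetry makes the robust error much larger than the ordinary error. This is known from work on adversarial examples [13], [14] and self-training [15]. Combined with a robust learner, such as the improper one of [16], it already gives an exponential gain. Theorem 4 is new in applying to every minimizer, although robust empirical risks of VC classes need not converge uniformly [16]. Covering a class under a reference measure is an idea from smoothed analysis [17], and our coverage profile resembles the transfer exponents of [18].

## II. Preliminary

Data lie in Euclidean space $\mathbb R^d$, which may be the input space or a fixed embedding space. We write $C$ for universal constants, $\mathtt{TV}$ for total variation, and $W_2$ for the 2-Wasserstein distance. Let
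$$\mathfrak B(D,r)=\{Q:W_2(Q,D)\le r\},\qquad B^\rho=\{x:\operatorname{dist}(x,B)\le\rho\}.$$
Function classes satisfy the usual measurability conditions, and their dimension $V$ is at least one.

### A. Outlier Exposure

A detector accepts as ID the inputs in a closed set $E$, typically a superlevel set of a score. Its *miss rate* on an OOD distribution $Q$ is $Q(E)$. More generally, a model $\mathbf w$ has an upper semicontinuous OOD loss $\ell_{\mathbf w}:\mathbb R^d\to[0,1]$.

*Definition 1 (OE Setup):* The auxiliary outliers $x_1,\dots,x_m$ are i.i.d. from a population $D_{\mathrm A}$. The real OOD distribution $D_{\mathrm O}$ is unknown. It is a *$\pi$-subpopulation* if $\pi D_{\mathrm O}\le D_{\mathrm A}$ as measures. In that case $\mathtt{KL}(D_{\mathrm O}\|D_{\mathrm A})\le\log(1/\pi)$.

*Learning Objective:* Put $\varphi_{\ell,\gamma}(x)=\sup_{x'}\{\ell(x')-\gamma\|x-x'\|^2\}\in[0,1]$. For $r>0$, duality [19] gives
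$$R_{\mathrm W}(\ell;D,r):=\sup_{Q\in\mathfrak B(D,r)}\mathbb E_Q\ell=\inf_{\gamma\ge0}\{\gamma r^2+\mathbb E_D\varphi_{\ell,\gamma}\}.\tag{1}$$
We write $\widehat R_{\mathrm W}(\ell;r)$ when $D$ is the empirical distribution of the outliers. We use the quadratic cost, as in the training objective of [1]. The regret in [1] also subtracts the least achievable OOD risk. That term is zero for models that can output constant logits, so we work with risks.

For a fixed $\ell$ and $m\ge2\epsilon^{-2}\log(1/\delta)$, Hoeffding's inequality at a nearly optimal $\gamma$ gives
$$\Pr\{\widehat R_{\mathrm W}(\ell;r)\le R_{\mathrm W}(\ell;D_{\mathrm A},r)+\epsilon\}\ge1-\delta.\tag{2}$$
For miss rates we also use the worst case over the $\infty$-Wasserstein ball:
$$\widehat M_\rho(E)=\frac1m\#\{i:x_i\in E^\rho\}.$$

### B. Concentration

*Definition 2 (Concentrated Populations):* We write $D\in\mathcal T(K)$ if Talagrand's inequality holds:
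$$W_2^2(\nu,D)\le2K\,\mathtt{KL}(\nu\|D)\quad\text{for all distributions }\nu.$$
We write $D\in\mathcal C(h)$ if Cheeger's inequality holds:
$$\inf_c\mathbb E_D|f-c|\le h^{-1}\mathbb E_D|\nabla f|\quad\text{for all bounded Lipschitz }f.$$
Here $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/\|y-x\|$.

*Remark 1:* An $L$-Lipschitz image of a standard Gaussian belongs to $\mathcal T(L^2)$ and to $\mathcal C(\sqrt{2/\pi}/L)$ in every dimension [4], [20]. Under $D\in\mathcal T(K)$, every 1-Lipschitz $f$ satisfies [20]
$$D(f\ge\mathbb E_Df+u)\le e^{-u^2/2K}\qquad(u\ge0).\tag{3}$$

### C. Standard Tools

*Fact 1 ([21]):* A $[0,1]$-valued class of pseudo-dimension $V$ has, under every distribution, an $L^1$ cover of radius $\tau\le1$ by its own members, with log-cardinality at most $CV\log(2/\tau)$. By chaining, its Rademacher complexity is at most $C\sqrt{V/m}$.

*Fact 2 ([22]):* Let a class of sets have VC dimension $V$, and let $m\ge C(V\log(2/q)+\log(1/\delta))/q$. With probability at least $1-\delta$, every member of probability at least $q$ contains at least $qm/2$ of $m$ i.i.d. points.

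*Fact 3 (Strassen [23]):* Let $\mu,\nu$ be finite measures. Consider measures on $\{(x,y):\|x-y\|\le\rho\}$ whose marginals are at most $\mu$ and $\nu$. Their largest total mass is attained and equals
$$\inf_{B\text{ closed}}\{\mu(B^\rho)+\nu(\mathbb R^d\setminus B)\}.$$

We also use the joint convexity of $W_2^2$ under mixtures.

## III. Distribution Discrepancy

Suppose that we know only that the population belongs to $\mathcal T(K)$ and that $\mathtt{KL}(D_{\mathrm O}\|D_{\mathrm A})\le t$. If two populations are within total variation $\eta$, their $m$-samples are within total variation $m\eta$. For $\eta\ll1/m$, a method must therefore allow for both.

*Definition 3 (Plausible Distributions):* A pair $(D',Q)$ is *plausible* at $D$ if
$$D'\in\mathcal T(K),\qquad\mathtt{TV}(D',D)\le\eta,\qquad\mathtt{KL}(Q\|D')\le t.$$
Let $\mathcal Q(D)$ be the set of all $Q$ that occur in such pairs.

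*Theorem 1:* Let $D\in\mathcal T(K_0)$, $\eta\in(0,1/4]$ and $t>0$. Suppose that $s:=K/(1+16\sqrt\eta)-K_0>0$, and put
$$r_-=\sqrt s\,\Big(\sqrt{2t}-\sqrt{2\log(1/\eta)}-2\Big),\qquad r_+=\sqrt{2Kt}.$$
Then
$$\mathfrak B(D,r_-)\ \subseteq\ \mathcal Q(D)\ \subseteq\ \mathfrak B\big(D,\ r_++4\sqrt{K\eta}\big).$$

The proofs for Sections III–V are in Section VI.

*Remark 2:* The second inclusion follows directly from Talagrand's inequality. The first is the new statement. It requires no regularity of $Q$, which may be discrete or singular with respect to $D$. Take $\eta$ of order $1/m$, and let $m\to\infty$ with $t/\log m\to\infty$. Then
$$r_-/r_+\to\sqrt{1-K_0/K}.$$
The radii agree up to a constant factor whenever $K_0$ is bounded away from $K$, and they merge as $K_0/K\to0$. Proposition 1 shows that the factor $K-K_0$ cannot be improved in general.

## IV. Rare OOD Synthesis

To prove the first inclusion, we synthesize a population that contains a prescribed $Q$. Fix a coupling $\Pi$ of $D$ and $Q$. For $\omega=(x,x')$, put $\Delta=\|x'-x\|$ and
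$$G_\omega(u)=x+\min\{u,\Delta\}\,\frac{x'-x}{\Delta}\qquad(u\ge0),$$
with $G_\omega\equiv x$ if $\Delta=0$. This path moves from $x$ to $x'$ at unit speed and then stops. We leave most of the mass at $x$ and spread a small amount along the path.

*Lemma 1 (Gaussian Tails):* Let $D\in\mathcal T(K_0)$, $W_2(Q,D)<\infty$, $s>0$ and $\eta\in(0,1/4]$. There is a distribution $D'\ge(1-\eta)D$ such that
$$D'\in\mathcal T\big((K_0+s)(1+16\sqrt\eta)\big)$$
and
$$\sqrt{2\,\mathtt{KL}(Q\|D')}\le\frac{W_2(Q,D)}{\sqrt s}+\sqrt{2\log(1/\eta)}+2.$$

*Lemma 2 (Exponential Tails):* Let $\theta\in(0,1)$ and $D\in\mathcal C(h/(1-\theta))$, and let $a(\omega)\in[0,\theta]$ be measurable. Draw $\omega\sim\Pi$. With probability $1-a(\omega)$ output $x$. Otherwise output $G_\omega(T)$, where $T$ is independent and exponential with rate $h$. Then the output law belongs to $\mathcal C(h)$.

*Informal Justification:* Nearby points may have paths that lead in unrelated directions. The new population is therefore not given as a Lipschitz image of a product measure, and the usual tensorization argument does not apply. Instead, we let mass leave a path only through its starting point, where the inequality for $D$ is available. The cost of this detour must be proportional to the entropy even when the entropy is tiny. We achieve this by retracting only the surplus on each path and regrowing only the deficit.

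## V. Optimal OOD Learning

### A. Risk Certificates

*Definition 4 (Valid Certificate):* Fix $\ell,K,t,\delta$. A possibly randomized statistic $U$ of the $m$ outliers is *valid* if
$$\Pr\{U\ge\mathbb E_Q\ell\}\ge1-\delta$$
whenever the population $D'$ belongs to $\mathcal T(K)$ and $\mathtt{KL}(Q\|D')\le t$.

*Theorem 2:* Let $\{\ell_{\mathbf w}\}$ have pseudo-dimension $V$, let $\epsilon,\delta\in(0,1/4]$, and suppose that
$$m\ge\frac C{\epsilon^2}\Big(\frac{V(t+1)}\epsilon+\log\frac1\delta\Big).$$
Define $s$ and $r_\pm$ as in Theorem 1, with $\eta=\delta/m$.

(a) Let $D_{\mathrm A}\in\mathcal T(K)$. With probability at least $1-\delta$, simultaneously for all $\mathbf w$ and all $D_{\mathrm O}$ with $\mathtt{KL}(D_{\mathrm O}\|D_{\mathrm A})\le t$,
$$\mathbb E_{D_{\mathrm O}}\ell_{\mathbf w}\le\widehat R_{\mathrm W}(\ell_{\mathbf w};r_+)+4\epsilon.$$

(b) Let $D_{\mathrm A}\in\mathcal T(K_0)$, with $s>0$ and $r_->0$. If $U$ is any valid certificate for a fixed loss $\ell$, then with probability at least $1-3\delta$,
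$$U\ge\widehat R_{\mathrm W}(\ell;r_-)-\epsilon.$$

*Remark 3:* In (a), a sample whose size is linear in $t$ controls all subpopulations of mass $e^{-t}$. No Lipschitz constant of the model appears. Part (b) says that every valid certificate must account for a Wasserstein ball of comparable radius, on the same sample.

The same comparison holds for learners. Let $J(\mathbf w;Q)=R_{\mathrm I}(\mathbf w)+\alpha\mathbb E_Q\ell_{\mathbf w}$ be the OE risk, where $\alpha>0$ and the ID risk $R_{\mathrm I}\in[0,1]$ is taken as known.

*Corollary 1:* In the setting of Theorem 2, fix $D\in\mathcal T(K_0)$ with $s,r_->0$. For a pair $(D',Q)$ plausible at $D$, train on $m$ outliers from $D'$ and test on $Q$.

(a) Every learner $\widehat{\mathbf w}$ satisfies
$$\sup_{(D',Q)\text{ plausible}}\mathbb E\,J(\widehat{\mathbf w};Q)\ \ge\ \inf_\lambda\sup_{Q\in\mathfrak B(D,r_-)}\mathbb E_{\mathbf w\sim\lambda}J(\mathbf w;Q)-(1+\alpha)\delta,$$
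where $\lambda$ ranges over distributions on models.

(b) Let $\widehat{\mathbf w}$ minimize $R_{\mathrm I}(\mathbf w)+\alpha\widehat R_{\mathrm W}(\ell_{\mathbf w};r_+)$. For every plausible pair and every fixed $\mathbf w$, with probability at least $1-3\delta$,
$$J(\widehat{\mathbf w};Q)\le\sup_{Q'\in\mathfrak B(D,r_+)}J(\mathbf w;Q')+5\alpha\epsilon.$$

Apart from the radius and the error terms, the two benchmarks differ only in that (a) allows randomized models.

### B. Miss-Rate Certificates

Under Cheeger's inequality, the exponents in the upper and lower bounds match exactly.

*Theorem 3:* Let $E$ be nonempty and closed, $\delta\in(0,1/4]$, and $m>2\log(1/\delta)$. Put $\widehat\Delta=\min_i\operatorname{dist}(x_i,E)$.

(a) If $D_{\mathrm A}\in\mathcal C(h)$, then with probability at least $1-\delta$, either $\widehat\Delta=0$ or
$$D_{\mathrm A}(E)\le\frac{\log(1/\delta)}m\,e^{-h\widehat\Delta}.$$

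(b) Let $U$ satisfy $\Pr\{U\ge D'(E)\}\ge1-\delta$ for every population $D'\in\mathcal C(h)$. If $D_{\mathrm A}\in\mathcal C(h/(1-\theta))$ for some $\theta\in(0,1)$, then with probability at least $1-3\delta$,
$$U\ge\frac{\theta\delta}m\,e^{-h\widehat\Delta}.$$

Thus, when $\widehat\Delta>0$, the margin determines the best possible certificate up to a factor depending only on $\theta$ and $\delta$.

### C. Learning Guarantees

We now allow the detector to depend on the sample. The next result needs no concentration assumption.

*Definition 5 (Coverage Profile):* For arbitrary $D_{\mathrm A}$ and $D_{\mathrm O}$, let
$$\kappa_\rho(\epsilon)=\inf\{D_{\mathrm A}(B^\rho):B\text{ Borel},\ D_{\mathrm O}(B)\ge\epsilon\}.$$

*Theorem 4:* Let $\mathcal H$ be a class of acceptance sets of VC dimension $V$. Let $\epsilon\in(0,1/2]$ and $0<\kappa\le\kappa_\rho(\epsilon)$, and suppose that
$$m\ge\frac C\kappa\Big(V\log\frac2{\epsilon\kappa}+\log\frac1\delta\Big).$$
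With probability at least $1-\delta$, every $E\in\mathcal H$ with $\widehat M_\rho(E)<\kappa/4$ satisfies $D_{\mathrm O}(E)<2\epsilon$. This remains true if an adversary replaces up to $\kappa m/8$ of the outliers.

*Remark 4:* If $D_{\mathrm O}$ lies in the $\infty$-Wasserstein ball of radius $\rho$ around $D_{\mathrm A}$, then $\kappa_\rho(\epsilon)\ge\epsilon$. Concentration can make the profile exponentially larger than $\epsilon$. No single coupling of the two distributions witnesses that gain, so the proof uses a different transport for each element of a cover.

*Corollary 2:* Let $D_{\mathrm A}\in\mathcal C(h)$ and $q\in(0,1/2]$, and suppose that
$$m\ge\frac Cq\Big(V\big(h\rho+\log(2/q)\big)+\log\frac1\delta\Big).$$
With probability at least $1-\delta$, every $E\in\mathcal H$ with $\widehat M_\rho(E)<q/4$ satisfies
$$D_{\mathrm O}(E)<\frac{2q\,e^{-h\rho}}\pi$$
for all $\pi$ and all $\pi$-subpopulations $D_{\mathrm O}$.

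Let $D_{\mathrm I}$ be the ID distribution. Call $(D_{\mathrm I},D_{\mathrm A})$ *$\rho$-separable* if some $E\in\mathcal H$ has $D_{\mathrm I}(E)=1$ and $D_{\mathrm A}(E^\rho)=0$.

In this case, choose any $E\in\mathcal H$ that contains $n\ge C(V+\log(1/\delta))$ given ID samples and has $\widehat M_\rho(E)=0$. By Fact 2, it accepts at least 95% of ID data with probability at least $1-\delta$. Corollary 2 applies with
$$q=\frac{C\big(V(h\rho+\log m)+\log(1/\delta)\big)}m,$$
provided that this is at most $1/2$. The detector then rejects at least 90% of every subpopulation of mass at least $20qe^{-h\rho}$. The following bound shows that this is nearly the limit.

*Theorem 5:* Fix integers $m\ge V\ge1$ and $n\ge1$, and let $h,\rho>0$. In a sufficiently high dimension, there are a class $\mathcal H$ of VC dimension $V$ and a finite family of $\rho$-separable pairs, each with $D_{\mathrm A}\in\mathcal C(h)$, with the following property.

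Consider any learner that receives $n$ ID samples and $m$ outliers and outputs any acceptance set. If its expected ID acceptance rate is at least $3/4$ on every pair, then for some pair its expected miss rate is at least $1/5$ on a $\pi$-subpopulation with
$$\pi=\frac V{2e\,m}\,e^{-h\rho}.$$

### D. Realization

Corollary 2 also applies to the fixed-penalty objective. If $\ell\ge\mathbf 1_E$ and $\rho=1/(2\sqrt\gamma)$, then
$$\widehat M_\rho(E)\le\frac4{3m}\sum_i\varphi_{\ell,\gamma}(x_i).$$
For MaxLogit detection on a fixed embedding, $E$ is a union of halfspaces $\{z:\langle u_j,z\rangle+b_j\ge\tau\}$ with $u_j\ne0$. Replacing each $b_j$ by $b_j+\rho\|u_j\|$ gives exactly $E^\rho$. In this case, a single weight perturbation shared by all outliers computes $\widehat M_\rho$.

## VI. Theoretical Analysis

### A. Rare OOD Synthesis

*Proof of Lemma 1:* Let $\Pi$ be an optimal coupling of $D$ and $Q$. Let $Z\sim N(0,s)$ be independent of $\omega\sim\Pi$, and choose $z\ge0$ with $\Pr\{Z>z\}=\eta$. Define $D'$ as the law of $G_\omega((Z-z)_+)$. Then $D'\ge(1-\eta)D$.

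*The divergence bound.* Keep $\omega\sim\Pi$ and, for each $\omega$, condition $Z$ on $Z\ge z+\Delta$. The output is then $x'$, which has law $Q$. By data processing,
$$\mathtt{KL}(Q\|D')\le\mathbb E_\Pi\big[-\log\Pr\{Z\ge z+\Delta\mid\omega\}\big].$$
For $u\ge0$, the standard Gaussian tail at $u$ is at least the density at $u+1$, and hence at least $e^{-(u+2)^2/2}$. Also $z/\sqrt s\le\sqrt{2\log(1/\eta)}$. Minkowski's inequality now gives the stated bound.

*Notation for the transport inequality.* Let $H_\omega$ be the law of $G_\omega(Z-z)$ given $Z>z$. For nonnegative functions $b,a$ of $\omega$, put
$$\mathsf M[b,a]=\int\big(b(\omega)\delta_x+a(\omega)H_\omega\big)\,d\Pi(\omega).$$
Thus $D'=\mathsf M[1-\eta,\eta]$. Let $\psi(v)=v\log v-v+1$. Taylor's formula gives
$$\psi(1+y)=y^2\int_0^1\frac{1-u}{1+uy}\,du.$$
Consequently, for $v,y\ge0$ and $k\ge1$,
$$\psi(v)\ge\frac{(v-1)^2}{2\max\{v,1\}},\qquad\psi(1+y)\le\frac{y^2}2,\qquad\psi(1+ky)\le k^2\psi(1+y).\tag{4}$$

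Let $\nu$ have finite divergence $I=\mathtt{KL}(\nu\|D')$. Lift $\nu$ to a law of $(\omega,Z)$ by composing $d\nu/dD'$ with the output map. The lifted law has the same divergence from $\Pi\otimes N(0,s)$.

Let $v(\omega)$ be the density of its first marginal with respect to $\Pi$. By the chain rule, $I=I_1+I_2$, where $I_1=\int\psi(v)\,d\Pi$ and $I_2$ is the average conditional divergence of $Z$. Put $a=\eta\min\{v,1\}$. We transport $\nu$ to $D'$ through
$$\mu_0=\mathsf M[(1-\eta)v,\eta v],\qquad\mu_1=\mathsf M[v-a,a],\qquad\mu_2=\mathsf M[1-a,a].$$

*Step 1: restore the law along each path.* For fixed $\omega$, the output is 1-Lipschitz in $Z$, and $N(0,s)\in\mathcal T(s)$. Convexity gives
$$W_2(\nu,\mu_0)\le\sqrt{2sI_2}.\tag{5}$$

*Step 2: retract the surplus and regrow the deficit.* Reweight the event $\{Z>z\}$ to have probability $q$. The resulting divergence is at most $(q-\eta)^2/(\eta(1-\eta))$. The argument of Step 1 therefore gives
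$$W_2^2\big((1-q)\delta_x+qH_\omega,\ (1-\eta)\delta_x+\eta H_\omega\big)\le\frac{4s(q-\eta)^2}\eta.$$

The components of $\mu_0$ and $\mu_1$ differ only where $v>1$. There they have mass $v$ and $q=\eta/v$, so their cost is at most $4s\eta(v-1)^2/v\le8s\eta\psi(v)$.

The components of $\mu_2$ and $D'$ differ only where $v<1$. There they have mass one and $q=\eta v$, so their cost is at most $4s\eta(1-v)^2\le8s\eta\psi(v)$.

These two regions are disjoint. Hence
$$W_2(\mu_0,\mu_1)+W_2(\mu_2,D')\le4\sqrt{s\eta I_1}.\tag{6}$$

*Step 3: move mass between starting points.* The measures $\mu_1$ and $\mu_2$ have the same $H_\omega$ components. Put
$$u_1=\frac{v-a}{1-\eta},\qquad u_2=\frac{1-a}{1-\eta}.$$
These functions have the same integral $N\ge1$. Let $\nu_j$ be the $x$-marginal of $u_j\Pi/N$. The remaining components of $\mu_1$ and $\mu_2$ are $(1-\eta)N\nu_1$ and $(1-\eta)N\nu_2$. By data processing,
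$$N\,\mathtt{KL}(\nu_j\|D)\le\int\psi(u_j)\,d\Pi-\psi(N)\le\int\psi(u_j)\,d\Pi.$$

We have $u_1=v$ where $v\le1$, and $u_1=1+(v-1)/(1-\eta)$ elsewhere. Also $u_2=1+\eta(1-v)_+/(1-\eta)$. By (4),
$$\psi(u_1)\le\frac{\psi(v)}{(1-\eta)^2},\qquad\psi(u_2)\le\frac{\eta^2\psi(v)}{(1-\eta)^2}.$$
Apply $D\in\mathcal T(K_0)$ to $\nu_1$ and to $\nu_2$. The triangle inequality gives
$$W_2(\mu_1,\mu_2)\le\sqrt{(1-\eta)N}\,W_2(\nu_1,\nu_2)\le\frac{1+\eta}{\sqrt{1-\eta}}\sqrt{2K_0I_1}\le(1+2\eta)\sqrt{2K_0I_1}.\tag{7}$$

*Combining the steps.* Adding (5)–(7) yields $W_2(\nu,D')\le\sqrt s\sqrt{2I_2}+A\sqrt{2I_1}$, where
$$A=(1+2\eta)\sqrt{K_0}+\sqrt{8s\eta}\le\sqrt{K_0}+4\sqrt{\eta(K_0+s)}.$$
By Cauchy–Schwarz, $W_2^2(\nu,D')\le2(s+A^2)I$. Finally,
$$s+A^2\le(K_0+s)(1+8\sqrt\eta+16\eta)\le(K_0+s)(1+16\sqrt\eta).\qquad\square$$

*Proof of Theorem 1:* For $Q\in\mathfrak B(D,r_-)$, Lemma 1 provides $D'\in\mathcal T(K)$ with $\mathtt{TV}(D',D)\le\eta$ and $\mathtt{KL}(Q\|D')\le t$.

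Conversely, let $(D',Q)$ be plausible, and let $\mu$ be the normalization of $\min\{D,D'\}$. Its divergence from each of $D$ and $D'$ is at most $\log(1/(1-\eta))\le2\eta$. Both belong to $\mathcal T(K)$, so $W_2(D,D')\le4\sqrt{K\eta}$. Since $W_2(Q,D')\le r_+$, the second inclusion follows. $\square$

*Proof of Lemma 2:* Let $D'$ be the output law and let $f$ be bounded and Lipschitz. Along each path,
$$\mathbb E_T|f(G_\omega(T))-f(x)|\le\int_0^\Delta|\nabla f|(G_\omega(u))\,e^{-hu}\,du\le h^{-1}\mathbb E_T|\nabla f|(G_\omega(T)).$$
The assumption on $D$ gives
$$\inf_c\mathbb E_D|f-c|\le\frac{1-\theta}h\,\mathbb E_D|\nabla f|\le h^{-1}\mathbb E_\Pi\big[(1-a)|\nabla f|(x)\big].$$
Multiply the first display by $a(\omega)$, integrate, and add the second. The right-hand sides sum to $h^{-1}\mathbb E_{D'}|\nabla f|$. By the triangle inequality, the left-hand sides sum to at least $\inf_c\mathbb E_{D'}|f-c|$. $\square$

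### B. Risk Certificates

*Proof of Theorem 2(a):* Let $\mathcal K=\{Q:\mathtt{KL}(Q\|D_{\mathrm A})\le t\}$. Talagrand's inequality gives $\mathcal K\subseteq\mathfrak B(D_{\mathrm A},r_+)$.

*One distribution.* Fix $Q'\in\mathcal K$. Using an optimal coupling, attach to each $x_i$ a point $y_i$ so that the pairs are i.i.d., $y_i\sim Q'$, and $\mathbb E\|x_i-y_i\|^2\le r_+^2$. Define
$$g_{\mathbf w,\gamma}(x,y)=\big(\ell_{\mathbf w}(y)-\min\{\gamma\|x-y\|^2,1\}\big)_+.$$
Then
$$\varphi_{\ell_{\mathbf w},\gamma}(x)\ge g_{\mathbf w,\gamma}(x,y),\qquad\mathbb Eg_{\mathbf w,\gamma}\ge\mathbb E_{Q'}\ell_{\mathbf w}-\gamma r_+^2.$$

The functions $\min\{\gamma\|x-y\|^2,1\}$ are ordered by $\gamma$, so they have pseudo-dimension at most one. By Fact 1 and contraction, the class $\{g_{\mathbf w,\gamma}\}$ has Rademacher complexity at most $C\sqrt{V/m}$.

Suppose that $m\ge C(V+\log(1/\delta'))/\epsilon^2$. With probability at least $1-\delta'$, all empirical means of this class are within $\epsilon$ of their expectations. Substituting in (1) gives
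$$\widehat R_{\mathrm W}(\ell_{\mathbf w};r_+)\ge\mathbb E_{Q'}\ell_{\mathbf w}-\epsilon\quad\text{for all }\mathbf w.\tag{8}$$

*All distributions.* Put $\beta=(t+1)/\epsilon$, and cover the loss class in $L^1(D_{\mathrm A})$ at radius $e^{-\beta}$. By Fact 1, the cover has log-cardinality at most $CV\beta$.

If $\ell'$ is the representative of $\ell$, convexity of the exponential gives $\mathbb E_{D_{\mathrm A}}e^{\beta|\ell-\ell'|}\le2$. The Donsker–Varadhan inequality then gives
$$\mathbb E_Q|\ell-\ell'|\le\frac{t+\log2}\beta\le\epsilon\quad\text{for all }Q\in\mathcal K.\tag{9}$$

For each representative $\ell'$, choose $Q'\in\mathcal K$ that maximizes $\mathbb E_{Q'}\ell'$ to within $\epsilon$. The assumed sample size permits a union bound in (8) over these choices. On the resulting event, (9) gives
$$\widehat R_{\mathrm W}(\ell;r_+)\ge\mathbb E_{Q'}\ell'-2\epsilon\ge\sup_{Q\in\mathcal K}\mathbb E_Q\ell'-3\epsilon\ge\sup_{Q\in\mathcal K}\mathbb E_Q\ell-4\epsilon.\qquad\square$$

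*Proof of Theorem 2(b):* Let $Q\in\mathfrak B(D_{\mathrm A},r_-)$. Theorem 1 provides a plausible pair $(D',Q)$. Under samples from $D'$, validity gives $\Pr\{U\ge\mathbb E_Q\ell\}\ge1-\delta$. Under samples from $D_{\mathrm A}$, this probability is at least $1-\delta-m\eta=1-2\delta$.

Let $\mathbb E_Q\ell$ increase to its supremum over the ball. The corresponding events decrease, so
$$\Pr\{U\ge R_{\mathrm W}(\ell;D_{\mathrm A},r_-)\}\ge1-2\delta.$$
Combine this with (2). $\square$

*Proof of Corollary 1:* For (a), let $\lambda$ be the law of the learner's output under samples from $D$. Each $Q\in\mathfrak B(D,r_-)$ belongs to a plausible pair $(D',Q)$. Under $D'$, the output law is within total variation $\delta$ of $\lambda$. Since $0\le J\le1+\alpha$, the claim follows.

For (b), Theorem 2(a), applied to $D'$, and the minimizing property give
$$J(\widehat{\mathbf w};Q)\le R_{\mathrm I}(\mathbf w)+\alpha\widehat R_{\mathrm W}(\ell_{\mathbf w};r_+)+4\alpha\epsilon$$
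with probability at least $1-\delta$. The event in (2) for the population $D$ has probability at least $1-2\delta$ under samples from $D'$. Intersect the two events. $\square$

### C. Miss Rates

We include a proof of the following classical fact because our populations may have atoms.

*Lemma 3:* If $D\in\mathcal C(h)$, then every nonempty Borel set $B$ and every $r>0$ satisfy
$$D\{x:\operatorname{dist}(x,B)<r\}\ge\min\{e^{hr}D(B),1/2\}.$$

*Proof:* Suppose that the left side is below $1/2$, and put $g(u)=D(B^u)$. Take continuity points $0<u<u'<r$ of $g$. Let $f$ equal one on $B^u$, vanish outside $B^{u'}$, and be linear in the distance to $B$ in between. Its median is zero, so
$$hg(u)\le h\,\mathbb E_Df\le\mathbb E_D|\nabla f|\le\frac{g(u')-g(u)}{u'-u}.$$
Iterate along increasingly fine partitions by continuity points, with endpoints tending to $0$ and $r$. The products of the factors $1+h(u'-u)$ tend to $e^{hr}$. $\square$

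*Proof of Theorem 3:* For (a), put $q=\log(1/\delta)/m<1/2$ and $F(r)=D_{\mathrm A}\{\operatorname{dist}(\cdot,E)<r\}$. The variable $F(\operatorname{dist}(x_1,E))$ is stochastically at most uniform on $[0,1]$. Hence
$$\Pr\{F(\widehat\Delta)>q\}\le(1-q)^m\le\delta.$$
When $F(\widehat\Delta)\le q$ and $\widehat\Delta>0$, Lemma 3 gives the claim.

For (b), let $r_*=\inf\{r\ge0:D_{\mathrm A}(E^r)\ge\delta/m\}$. Then $D_{\mathrm A}(E^{r_*})\ge\delta/m$, and $\widehat\Delta\ge r_*$ with probability at least $1-\delta$. Couple each $x$ to a measurably chosen nearest point of $E$. Apply Lemma 2 with
$$a=\frac{\theta\delta}{m\,D_{\mathrm A}(E^{r_*})}\,\mathbf 1\{x\in E^{r_*}\}\le\theta.$$
The resulting $D'\in\mathcal C(h)$ satisfies
$$\mathtt{TV}(D',D_{\mathrm A})\le\frac\delta m,\qquad D'(E)\ge\frac{\theta\delta}m\,e^{-hr_*}.$$
Under samples from $D_{\mathrm A}$, we therefore have $U\ge D'(E)$ with probability at least $1-2\delta$. Intersect this event with $\{\widehat\Delta\ge r_*\}$. $\square$

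*Proof of Theorem 4:* Let $\mathcal H'=\{E\in\mathcal H:D_{\mathrm O}(E)\ge2\epsilon\}$. By Fact 1, it has a cover of radius $\epsilon/4$ in $L^1(D_{\mathrm O})$ with log-cardinality at most $CV\log(2/\epsilon)$.

Fix a member $E'$ of the cover, and let $\nu$ be $\kappa/\epsilon$ times the restriction of $D_{\mathrm O}$ to $E'$. Let $B$ be closed. If $D_{\mathrm O}(B\cap E')\ge\epsilon$, then $D_{\mathrm A}(B^\rho)\ge\kappa$. Otherwise $\nu(\mathbb R^d\setminus B)\ge\kappa$. Fact 3 therefore gives a partial transport from $D_{\mathrm A}$ to $\nu$ of mass at least $\kappa$, with every move of length at most $\rho$.

Apply this transport independently to the outliers, writing $y_i=\bot$ when $x_i$ is unmatched. The $y_i$ are i.i.d., and their law on $\mathbb R^d$ is at most $\nu$. For every $E$ represented by $E'$,
$$\Pr\{y_i\in E\}\ge\kappa-\nu(E'\setminus E)\ge3\kappa/4.$$
Apply Fact 2 to the $y_i$ and take a union bound over the cover. With probability at least $1-\delta$, every $E\in\mathcal H'$ contains at least $3\kappa m/8$ of the points $y_i$ attached to its representative.

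Since $y_i\in E$ implies $x_i\in E^\rho$, we obtain $\widehat M_\rho(E)\ge3\kappa/8$ for every $E\in\mathcal H'$. Replacing $\kappa m/8$ outliers leaves this quantity at least $\kappa/4$. $\square$

*Proof of Corollary 2:* Apply Theorem 4 with $D_{\mathrm O}=D_{\mathrm A}$, $\epsilon=qe^{-h\rho}$ and $\kappa=q$, as Lemma 3 permits. It gives $D_{\mathrm A}(E)<2qe^{-h\rho}$. Every $\pi$-subpopulation assigns $E$ at most $1/\pi$ times this mass. $\square$

*Proof of Theorem 5:* Put $d=20(V+n)$, $L=\rho+1/h$ and $\theta=V/(2m)$. Let $e_1,\dots,e_d$ be the coordinate vectors. For each $S\subseteq\{1,\dots,d\}$ of size $V$, define the following.

- The acceptance set is $E_S=\{Le_j:j\notin S\}$, and $D_{\mathrm I}$ is uniform on $E_S$.
- The population $D_{\mathrm A}$ outputs the origin with probability $1-\theta$. Otherwise it outputs $\min\{T,L\}e_j$, with $j$ uniform on $S$ and $T$ exponential with rate $h$.
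- The distribution $D_{\mathrm O}$ is uniform on $\{Le_j:j\in S\}$.

The class $\{E_S\}$ has VC dimension $V$. The support of $D_{\mathrm A}$ is at distance at least $L>\rho$ from $E_S$. Lemma 2, applied to the point mass at the origin, shows that $D_{\mathrm A}\in\mathcal C(h)$. Moreover, $D_{\mathrm O}$ is a $\pi$-subpopulation with $\pi=\theta e^{-hL}$, which is the stated value.

Choose $S$ uniformly. Let $A$ be the set of indices revealed by neither the ID samples nor the nonzero outliers, and put $k=|S\cap A|$. Then $\mathbb Ek\ge V-m\theta=V/2$. Given the data, $k$ is determined, and $S\cap A$ is a uniformly random subset of $A$ of size $k$.

Let $\beta$ be the fraction of $j\in A$ for which the learner accepts $Le_j$. Its ID acceptance rate is at most $(n+\beta d)/(d-V)$. The assumption therefore gives $\mathbb E\beta\ge3/4-(V+n)/d=0.7$. The expected miss rate on $D_{\mathrm O}$ is at least
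$$\frac{\mathbb E[k\beta]}V\ge\frac{\mathbb Ek}V-\mathbb E[1-\beta]\ge\frac15.$$
Some fixed $S$ attains this bound. $\square$

## VII. Examples

Two examples mark the limits of Theorem 1. Both use the standard Gaussian $\mathcal N_d\in\mathcal T(1)$.

### A. The Smaller Radius Is Tight

*Proposition 1:* Fix $s>0$. As $\Delta\to\infty$, there are dimensions $d$ and distributions $Q$ with $W_2(Q,\mathcal N_d)\le\Delta+O(1)$ such that
$$\mathtt{KL}(Q\|D')\ge\frac{\Delta^2}{2s}-O(\Delta)$$
for every $D'\in\mathcal T(1+s)$ with $\mathtt{TV}(D',\mathcal N_d)\le1/4$. The implicit constants depend only on $s$.

*Proof:* Put $b=\Delta/s$, $d=\lceil e^{b^2/2}\rceil$ and $E=\{x:\max_jx_j\ge b+\Delta\}$. Obtain $Q$ from a Gaussian vector by raising its largest coordinate to $b+\Delta$ whenever it is smaller. The Gaussian maximum is within $O(1)$ of $b$ in $L^2$, which gives the distance bound.

Each coordinate is nonpositive with $D'$-probability at least $1/4$. By (3), its mean is at most $O(1)$. A second application of (3) gives
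$$D'(E)\le d\exp\Big(-\frac{(b+\Delta-O(1))^2}{2(1+s)}\Big)\le\exp\Big(-\frac{\Delta^2}{2s}+O(\Delta)\Big).$$
Since $Q(E)=1$, we have $\mathtt{KL}(Q\|D')\ge\log(1/D'(E))$. $\square$

### B. Log-Sobolev Populations

The log-Sobolev inequality $\operatorname{Ent}_D(f^2)\le2K\,\mathbb E_D|\nabla f|^2$, for Lipschitz $f$, also implies (3) [20]. It is strictly stronger than Talagrand's inequality [24]. Under this stronger assumption, Wasserstein balls can be too conservative by an unbounded amount.

*Proposition 2:* For all sufficiently large $d$, there is $Q$ with $W_2(Q,\mathcal N_d)\le1$ and the following property. If $\mathtt{TV}(D',\mathcal N_d)\le1/4$ and $D'$ satisfies the log-Sobolev inequality with constant $K$, then
$$\mathtt{KL}(Q\|D')\ge\log\frac d{900K^2}.$$

*Proof:* Let $E$ be a maximal 1-separated subset of $\mathbb R^d$. Let $Q$ be the image of $\mathcal N_d$ under a nearest-point map to $E$. The closed balls $B_y$ of radius $1/3$ around the points $y\in E$ are disjoint.

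For large $d$, every ball of radius $\sqrt d/2$ has Gaussian mass at most $1/4$, and hence $D'$-mass at most $1/2$. Thus $\mathbb E_{D'}\|x-y\|\ge\sqrt d/4$, and (3) gives $D'(B_y)\le e^{-d/(50K)}$.

Apply the log-Sobolev inequality to $f(x)=(1-3\|x-y\|)_+$. By Jensen's inequality, $\operatorname{Ent}(f^2)\ge\mathbb Ef^2\,\log(1/D'(B_y))$. Therefore
$$\frac d{50K}\,D'(\{y\})\le18K\,D'(B_y).$$
Summing over $y$ gives $D'(E)\le900K^2/d$, while $Q(E)=1$. $\square$

## VIII. Conclusion

For rare outliers of a population satisfying Talagrand's inequality, Wasserstein coverage is sufficient, and it is also necessary up to a factor $\sqrt{1-K_0/K}$ in the radius when $t\gg\log m$. Under Cheeger's inequality, a margin $\rho$ reduces the smallest detectable subpopulation by the factor $e^{-h\rho}$, and this exponent is optimal.

These guarantees have limits. The concentration constants are assumptions and are not estimated from the sample. The bounds are informative only when the ID data lie far enough from typical outliers. They concern the exact worst-case objective, which we show how to compute only for the miss rate of a linear head, and they do not analyze the stochastic search in [1]. Finally, Proposition 2 shows that the plausible set under a log-Sobolev inequality can exclude distributions at unit Wasserstein distance. Identifying that set remains open.
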